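\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{\sc Definition}[section]
\newtheorem{theorem}[definition]{\sc Theorem}
\newtheorem{remark}[definition]{\sc Remark}
\newtheorem{example}[definition]{\sc Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1:} }{\ \rule{0.5em}{0.5em}}

\begin{document}
\title{Cooperation Events in the Repeated Prisoner's Dilemma: A Proof by One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maor and Solan characterized the equilibria in conditional grim trigger strategies of a repeated Prisoner's Dilemma in which each player knows his own discount factor but may be unsure of his opponent's. Their proof looks for the best deviation, first of a cooperating player and then of a defecting one. We derive their theorem, for all the belief spaces that they allow, from one inequality that bounds the payoff of every deviation at once. We then obtain their largest pair of cooperation events from one identity between sets. The method also applies to their class of general finite two-player stage games, when the discount factors are positive.
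\end{abstract}

\section{Introduction}

A player who offers cooperation to a stranger takes a risk. The offer pays if the stranger reciprocates, and whether he does depends on his patience and on his beliefs. Maor and Solan (2015) studied this problem in the repeated version of the game in Figure 1, where each player knows his own discount factor and holds beliefs about the other's.

\begin{center}
\begin{tabular}{r|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{Defect ($D$)} & \multicolumn{1}{c}{Cooperate ($C$)}\\
\cline{2-3}
Defect ($D$) & $1,1$ & $4,0$\\
\cline{2-3}
Cooperate ($C$) & $0,4$ & $3,3$\\
\cline{2-3}
\end{tabular}

\medskip
Figure 1: The stage game
\end{center}

Suppose that each player, depending on his information, either follows the grim trigger rule or always defects. The main theorem of Maor and Solan says when this is a Bayesian equilibrium. Let $\lambda$ be a player's discount factor, and let $p$ be the probability he gives to facing the grim trigger rule. Then a cooperator must have $\lambda\ge\frac13$ and $p\ge\frac{1-\lambda}{2\lambda}$, a defector must have $p\le\frac{1-\lambda}{2\lambda}$, and nothing more is required.

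Necessity follows from comparing the two rules. The work lies in sufficiency, because a player has many other options: he may defect late, return to cooperation, or randomize. The original proof is elementary, and it treats cooperators and defectors separately. For a cooperator it argues that a player who has defected should keep defecting, and that a profitable defection can be moved to the first stage. For a defector it argues that a profitable deviation must start at the first stage. In each case it then computes and compares two payoffs.

In this note we remove all of these reductions. In Figure 1, cooperating costs a player 1 and gives his opponent 3, whatever the opponent does. Adding up costs and benefits, we find that \emph{any} behavior improves on always defecting by at most
\[
\bigl(2\lambda p-(1-\lambda)\bigr)\,Q,
\]
where $Q\in[0,\frac1{1-\lambda}]$ is the expected discounted length of its opening run of cooperation against the grim trigger rule. The two rules attain this bound at the two ends of the interval, and the theorem follows. We never ask which deviation is best or when it should occur. The same computation serves cooperators and defectors, patient and impatient players, and pure and mixed deviations. It uses neither the one-shot deviation principle nor the solution of the game with complete information.

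We also shorten the second step of Maor and Solan, which describes the largest equilibrium of this kind through common $f$-belief. Our argument needs neither their auxiliary notion of iterated $f$-belief nor their proof by contradiction. Finally, to show that the method does not depend on the particular payoffs, we apply it to their class of general two-player games. There we assume positive discount factors and correct a sign in their statement.

The only earlier proofs of the characterization that we know of are those of Maor and Solan (2015) and of Maor (2010). The latter treats general stage games by going through several families of deviations, and uses the monotonicity of a deviator's payoff in the stage of deviation. The theorems below are due to these authors; our contribution is the proofs. Several ingredients are familiar. The comparison between grim trigger and always defecting underlies the measures of strategic risk in Dal B\'o and Fr\'echette (2011) and Blonski and Spagnolo (2015). Splitting payoffs into a cost and a benefit is standard in evolutionary game theory; see Nowak and Sigmund (1990) and, recently, Lesigang, Hilbe, and Glynatsi (2026). Describing a strategy by the probabilities of its action sequences is the idea of the sequence form (von Stengel, 1996). The fixed point view of common belief goes back to Monderer and Samet (1989), and is applied to games with two actions by Morris, Shin, and Yildiz (2016) and Oyama and Takahashi (2020).

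Section \ref{sec model} recalls the model, and Section \ref{sec char} contains the main theorem with its complete proof. Section \ref{sec belief} treats the largest pair of cooperation events. General stage games are the subject of Section \ref{sec general} and the appendix. Results of Maor and Solan are numbered as in the arXiv version of their paper.

\section{The Model}
\label{sec model}

There are two players; $i$ is one of them and $j$ is his opponent. The states of the world form a measurable space $(\Omega,\Sigma)$. At the state $\omega$, player $i$ has a discount factor $\lambda_i(\omega)\in[0,1)$ and a belief $P_i(\cdot\mid\omega)$, which is a probability measure on $\Sigma$. His information is a $\sigma$-algebra $\Sigma_i\subseteq\Sigma$, with respect to which $\lambda_i$ and all the functions $P_i(A\mid\cdot)$, $A\in\Sigma$, are measurable. He knows his own discount factor and belief: $P_i(\cdot\mid\omega)$ gives probability 1 to the set of states at which both are the same as at $\omega$. No common prior is assumed.

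The game in Figure 1 is played at stages $t=1,2,\ldots$, and past actions are observed. A \emph{course of action} prescribes a mixed action after every finite history. The course of action $D_i^*$ always plays $D$. The \emph{grim trigger} course of action $GT_i^*$ plays $C$ as long as player $j$ has never played $D$, and plays $D$ otherwise. For $K_i\in\Sigma_i$, the \emph{conditional grim trigger strategy} $\eta_i^*(K_i)$ uses $GT_i^*$ at the states in $K_i$ and $D_i^*$ at all other states.

At the state $\omega$, player $i$ evaluates a course of action by the expectation of $\sum_{t\ge1}\lambda_i(\omega)^{t-1}u_{i,t}$. Here $u_{i,t}$ is his payoff at stage $t$, and the state that determines player $j$'s course of action is drawn from $P_i(\cdot\mid\omega)$. A course of action that maximizes this expectation is a \emph{best reply at $\omega$}.

\begin{definition}
\label{def coop}
Let $K_1\in\Sigma_1$ and $K_2\in\Sigma_2$. We call $(K_1,K_2)$ a pair of \emph{cooperation events} when $(\eta_1^*(K_1),\eta_2^*(K_2))$ is a Bayesian equilibrium. That is, for $i=1,2$, against $\eta_j^*(K_j)$ the course of action $GT_i^*$ is a best reply at every $\omega\in K_i$, and $D_i^*$ is a best reply at every $\omega\notin K_i$.
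\end{definition}

\section{Characterization of the Cooperation Events}
\label{sec char}

Set
\[
\Lambda_i:=\{\omega:\lambda_i(\omega)\ge\tfrac13\},\qquad
f_i(\omega):=\frac{1-\lambda_i(\omega)}{2\lambda_i(\omega)},
\]
with $f_i(\omega)=\infty$ when $\lambda_i(\omega)=0$. The function $f_i$ is positive and $\Sigma_i$-measurable, and $\Lambda_i=\{f_i\le1\}$.

\begin{theorem}[Maor and Solan, Theorem 3.2]
\label{thm main}
Let $K_1\in\Sigma_1$ and $K_2\in\Sigma_2$. Then $(K_1,K_2)$ is a pair of cooperation events if and only if the following hold for $i=1,2$:
\begin{enumerate}
\item[(a)] $K_i\subseteq\Lambda_i$;
\item[(b)] $P_i(K_j\mid\omega)\ge f_i(\omega)$ whenever $\omega\in K_i$;
\item[(c)] $P_i(K_j\mid\omega)\le f_i(\omega)$ whenever $\omega\notin K_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$ and $\omega$, and write $\lambda=\lambda_i(\omega)$ and $p=P_i(K_j\mid\omega)$. Let $s$ be any course of action of player $i$, and let $\gamma(s)$ be its payoff at $\omega$ against $\eta_j^*(K_j)$. Let $q_t$ be the probability that $s$, when it faces $GT_j^*$, plays $C$ at all the stages $1,\ldots,t$. Since $q_t\le q_1$,
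\[
Q:=\sum_{t\ge1}\lambda^{t-1}q_t
\qquad\text{satisfies}\qquad
0\le(1-\lambda)Q\le q_1\le1 .
\]

Player $i$'s stage payoff is 1, plus 3 if $j$ plays $C$, minus 1 if $i$ plays $C$. Player $j$'s first action does not depend on $s$, and at stage $t+1$ he plays $C$ with probability $pq_t$. Player $i$ plays $C$ with probability $pq_1+(1-p)q_1$ at stage 1, and with probability at least $pq_t$ at each later stage $t$. Therefore
\begin{equation}
\label{eq key}
\gamma(s)-\gamma(D_i^*)\ \le\ 3\lambda pQ-pQ-(1-p)q_1\ \le\ \bigl(2\lambda p-(1-\lambda)\bigr)\,Q ,
\end{equation}
where the second step uses $q_1\ge(1-\lambda)Q$.

Equality holds throughout for $D_i^*$, where $q_t\equiv0$ and $Q$ is smallest, and for $GT_i^*$, where $q_t\equiv1$ and $Q$ is largest. Hence $GT_i^*$ is a best reply if and only if $2\lambda p\ge1-\lambda$, and $D_i^*$ is a best reply if and only if $2\lambda p\le1-\lambda$. These are conditions (b) and (c). Condition (a) follows from (b), because $p\le1$.
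\end{proof}

\begin{remark}
\label{rem lottery}
With $w=(1-\lambda)Q$, inequality (\ref{eq key}) reads
\[
\gamma(s)\le w\,\gamma(GT_i^*)+(1-w)\,\gamma(D_i^*),
\]
and $w$ does not depend on $p$. Thus, for a given discount factor, every course of action can be replaced by one lottery between $GT_i^*$ and $D_i^*$ that does at least as well against all conditional grim trigger strategies.
\end{remark}

\section{Belief Operators}
\label{sec belief}

We turn to the largest pair of cooperation events. For $A\in\Sigma$, player $i$ \emph{$f_i$-believes} $A$ at the states in
\[
B_i(A):=\{\omega:P_i(A\mid\omega)\ge f_i(\omega)\}\in\Sigma_i .
\]
In this notation, condition (b) is $K_i\subseteq B_i(K_j)$. An event $E$ is \emph{common $f$-belief} at the states in $D^f(E):=\bigcap_{n\ge1}E^n$, where
\[
E^0:=E,\qquad E^{n+1}:=B_1(E^n)\cap B_2(E^n).
\]

The operator $B_i$ is monotone, so $B_i(A)\subseteq B_i(\Omega)=\Lambda_i$. It commutes with decreasing countable intersections, by the continuity of probability measures. Moreover,
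\begin{equation}
\label{eq know}
B_i(F\cap A)=F\cap B_i(A)\quad\text{for every $F$ in the range of $B_i$.}
\end{equation}
Indeed, membership in such an $F$ is determined by player $i$'s belief and discount factor, which he knows. Thus $P_i(F\cap A\mid\omega)=\mathbf 1_F(\omega)P_i(A\mid\omega)$, and (\ref{eq know}) follows because $f_i>0$.

The next result contains Theorem 4.8 of Maor and Solan, which concerns events $E=C_1\cap C_2$ with $C_i\subseteq\Lambda_i$, and the maximality statement that follows it.

\begin{theorem}
\label{thm largest}
Let $E\in\Sigma$, and set $K_i:=B_i(D^f(E))$ for $i=1,2$.
\begin{enumerate}
\item $(K_1,K_2)$ is a pair of cooperation events if and only if $P_i(K_j\mid\omega)\le f_i(\omega)$ for $i=1,2$ and all $\omega\in\Lambda_i\setminus K_i$.
\item If $E=\Lambda_1\cap\Lambda_2$, then $(K_1,K_2)$ is a pair of cooperation events, and every pair of cooperation events $(L_1,L_2)$ satisfies $L_i\subseteq K_i$ for $i=1,2$.
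\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_i^n:=B_i(E^n)$ for $n\ge0$. Then $E^{n+1}=K_1^n\cap K_2^n$, so (\ref{eq know}) gives
\begin{equation}
\label{eq rec}
K_i^{n+1}=K_i^n\cap B_i(K_j^n).
\end{equation}
The sequences $(K_i^n)_{n\ge0}$ and $(E^n)_{n\ge1}$ therefore decrease, and
\begin{equation}
\label{eq fix}
K_i=\bigcap_{n\ge0}K_i^n=K_i^0\cap\bigcap_{n\ge0}B_i(K_j^n)=B_i(E)\cap B_i(K_j).
\end{equation}
This identity yields conditions (a) and (b) of Theorem \ref{thm main}. Condition (c) is automatic outside $\Lambda_i$, where $f_i>1$. This proves part 1.

Now let $E=\Lambda_1\cap\Lambda_2$. By (\ref{eq know}) with $F=\Lambda_i$, we have $B_i(E)=B_i(\Lambda_j)\supseteq B_i(K_j)$. Hence (\ref{eq fix}) becomes $K_i=B_i(K_j)$, which implies (c). Any pair of cooperation events $(L_1,L_2)$ satisfies $L_i\subseteq B_i(L_j)\subseteq B_i(\Lambda_j)=K_i^0$. By (\ref{eq rec}) and induction, $L_i\subseteq K_i^n$ for both players and all $n$, so $L_i\subseteq K_i$.
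\end{proof}

\section{General Two-Player Repeated Games}
\label{sec general}

Replace Figure 1 by a game with finite action sets $A_1,A_2$ and payoff functions $u_1,u_2$. Let $\sigma$ be a mixed equilibrium of this game, and subtract constants so that $u_1(\sigma)=u_2(\sigma)=0$. Let $\tau$ be a pair of pure actions such that, for $i=1,2$, $u_i(\tau)>0$ and $\tau_i$ is not a best reply to $\sigma_j$. In particular, $\sigma_i$ never plays $\tau_i$.

The role of $D_i^*$ passes to $\sigma_i^*$, which always plays $\sigma_i$. The course of action $GT_i^*$ plays $\tau_i$ as long as player $j$ has played only $\tau_j$, and plays $\sigma_i$ otherwise. Definition \ref{def coop} applies with these changes.

Given $i$ and $\omega$, write $\lambda=\lambda_i(\omega)$, let $a$ range over $A_i\setminus\{\tau_i\}$, and set
\[
\begin{array}{lll}
R:=u_i(\tau), & V:=R/(1-\lambda),\quad & \ell:=-u_i(\tau_i,\sigma_j)>0,\\[3pt]
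T_a:=u_i(a,\tau_j),\quad & T:=\max_a T_a, & \ell_a:=-u_i(a,\sigma_j)\ge0,
\end{array}
\]
and $T_\sigma:=u_i(\sigma_i,\tau_j)$. Let $X$ be the finite set consisting of the pairs
\[
(V,\ell),\qquad (T_a,\ell_a),\qquad (R+\lambda T_a,\ell).
\]
In this section $\Lambda_i$ is the set of states at which $V\ge T$, and
\begin{align*}
f_i(\omega)&:=\max_{a:\ \ell_a<\ell}\ \frac{\ell-\ell_a}{\ell-\ell_a+V-T_a} &&(\omega\in\Lambda_i),\\
g_i(\omega)&:=\min_{(x,y)\in X:\ x>T_\sigma}\ \frac{y}{y+x-T_\sigma} &&(\omega\in\Omega),
\end{align*}
where an empty minimum equals 1.

\begin{theorem}
\label{thm general}
In the setting of this section, suppose that the discount factors are positive at every state. Let $K_1\in\Sigma_1$ and $K_2\in\Sigma_2$. Then $(K_1,K_2)$ is a pair of cooperation events if and only if the following hold for $i=1,2$:
\begin{enumerate}
\item[(a)] $K_i\subseteq\Lambda_i$;
\item[(b)] $P_i(K_j\mid\omega)\ge f_i(\omega)$ whenever $\omega\in K_i$;
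\item[(c)] $P_i(K_j\mid\omega)\le g_i(\omega)$ whenever $\omega\notin K_i$.
\end{enumerate}
\end{theorem}

The proof, which extends the lottery of Remark \ref{rem lottery}, is in Appendix \ref{app}.

This is Theorem 6.2 of Maor and Solan, with two differences. First, we state the assumption $\lambda_i>0$, which is also used in the proof in Maor (2010). Second, the pairs $(R+\lambda T_a,\ell)$ enter $g_i$ when $R+\lambda T_a>T_\sigma$, whereas the set $H_i^3$ in the arXiv version has the opposite inequality. Neither point affects the Prisoner's Dilemma. The following example shows why both matter in larger games.

\begin{example}
Let $\sigma_i$ be pure, let $A_i=\{\tau_i,\sigma_i,a\}$, and take $R=2$, $\ell=1$, $T_\sigma=0$, $T_a=3$, and $\ell_a=10$. Write $p=P_i(K_j\mid\omega)$.

If $\lambda=0$ and $p=\frac12$, the three actions yield $\frac12$, $0$, and $-\frac72$, respectively. So $GT_i^*$ is a best reply although $V<T$.

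If $\lambda=\frac15$, then $g_i=\frac5{18}$, while the opposite inequality would give $\frac27$. At $p=\frac27$, however, $\sigma_i^*$ is not a best reply. It yields $0$, whereas playing $\tau_i$, answering $\tau_j$ once with $a$, and otherwise playing $\sigma_i$ yields $\frac27\cdot\frac{13}5-\frac57=\frac1{35}$.
\end{example}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Blonski, M., and G. Spagnolo (2015). Prisoners' other dilemma. \emph{International Journal of Game Theory} 44, 61--81.
\item Dal B\'o, P., and G. R. Fr\'echette (2011). The evolution of cooperation in infinitely repeated games: Experimental evidence. \emph{American Economic Review} 101, 411--429.
\item Lesigang, F., C. Hilbe, and N. E. Glynatsi (2026). Characterisation of reactive Nash equilibria in repeated additive games. arXiv:2606.27653.
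\item Maor, C. (2010). \emph{Cooperation under Incomplete Information on the Discount Factors}. M.Sc. thesis, Tel Aviv University. arXiv:1012.3117.
\item Maor, C., and E. Solan (2015). Cooperation under incomplete information on the discount factors. \emph{International Journal of Game Theory} 44, 321--346. arXiv:1411.1368.
\item Monderer, D., and D. Samet (1989). Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior} 1, 170--190.
\item Morris, S., H. S. Shin, and M. Yildiz (2016). Common belief foundations of global games. \emph{Journal of Economic Theory} 163, 826--848.
\item Nowak, M., and K. Sigmund (1990). The evolution of stochastic strategies in the Prisoner's Dilemma. \emph{Acta Applicandae Mathematicae} 20, 247--265.
\item Oyama, D., and S. Takahashi (2020). Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica} 88, 693--726.
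\item von Stengel, B. (1996). Efficient computation of behavior strategies. \emph{Games and Economic Behavior} 14, 220--246.
\end{list}

\appendix

\section{Appendix: Proof of Theorem \ref{thm general}}
\label{app}

Fix $i$ and $\omega$, and write $p=P_i(K_j\mid\omega)$ and $\pi(x,y):=px-(1-p)y$. Every number $\pi(x,y)$ with $(x,y)\in X$ is the payoff of a course of action against $\eta_j^*(K_j)$. For $(V,\ell)$, use $GT_i^*$. For $(T_a,\ell_a)$, play $a$ and then $\sigma_i$ forever. For $(R+\lambda T_a,\ell)$, play $\tau_i$ at stage 1, play $a$ at stage 2 if player $j$ opened with $\tau_j$, and play $\sigma_i$ after all other histories.

Let $s$ be any course of action, with payoff $\gamma(s)$. Let $\alpha_a$ be the probability that it opens with $a$, and let $q_t$ be the probability that, facing $GT_j^*$, it plays $\tau_i$ at all the stages $1,\ldots,t$. No action earns more than 0 against $\sigma_j$, so the expected payoff at a stage $t\ge2$ is at most $p\bigl(Rq_t+T(q_{t-1}-q_t)\bigr)$. Set
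\[
w:=(1-\lambda)\sum_{t\ge2}\lambda^{t-2}q_t\in[0,q_1].
\]
The stages $t\ge2$ then contribute at most $p\lambda\bigl(wV+(q_1-w)T\bigr)$. Adding the first stage and using $R+\lambda V=V$, we obtain
\[
\gamma(s)\le\sum_a\alpha_a\,\pi(T_a,\ell_a)+(q_1-w)\,\pi(R+\lambda T,\ell)+w\,\pi(V,\ell).
\]
The weights are nonnegative and sum to 1. Hence the highest payoff available to player $i$ is $\max_X\pi$.

The course of action $\sigma_i^*$ yields $pT_\sigma$. It is therefore a best reply if and only if $p(x-T_\sigma)\le(1-p)y$ for all $(x,y)\in X$. Since $y\ge0$, only the pairs with $x>T_\sigma$ impose a restriction, and together they say that $p\le g_i(\omega)$. This gives (c).

The course of action $GT_i^*$ is a best reply if and only if, for every $a$,
\[
p(V-T_a)\ge(1-p)(\ell-\ell_a)\qquad\text{and}\qquad p\lambda(V-T_a)\ge0 .
\]
An action $a$ in the support of $\sigma_i$ has $\ell_a=0$, so the first inequality forces $p>0$. As $\lambda>0$, the second then forces $V\ge T$, that is, $\omega\in\Lambda_i$. When $V\ge T$, the second inequality always holds, and so does the first if $\ell_a\ge\ell$. The remaining inequalities say exactly that $p\ge f_i(\omega)$. This gives (a) and (b). \rule{0.5em}{0.5em}

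\end{document}
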